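\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title{Monotone Function Thresholds for a L\'evy Process: When Is the Sample Exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous signal sampled as it crosses a known moving threshold can be coded without quantization error, because the sampling time reveals the sample. A signal with jumps may overshoot. For every real L\'evy process whose initial value has a positive density, and every continuous threshold of bounded variation, we determine whether the first crossing is exact with positive probability. The hard case is a process $L$ of infinite variation that always overshoots constant levels. Then an exact crossing is possible if and only if the threshold moves toward the process on a closed null set of times whose gaps $J$ satisfy $\sum_J\e[\min(1,|L_{|J|}|)]<\infty$. In this case we also find the probability of an exact crossing, and the moduli of continuity that a successful monotone threshold can have. Absolutely continuous thresholds never succeed, while a suitable Cantor staircase succeeds with probability close to one. This disproves a conjecture of Chaumont and Pellas. For centered finite-variance sources and exact clocks, we obtain one-bit error-free threshold codes whose mean squared error (MSE) approaches that of the best real-valued sample-and-hold scheme.
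\end{abstract}

\section{Introduction}
Prices, queue contents and network loads are often modeled by a Wiener process, although they move by jumps. L\'evy processes keep the independent stationary increments of the Wiener process and allow such jumps. It is therefore natural to ask which tools of remote estimation survive in this larger class.

Optimal sampling of a Wiener process over a channel with delay was solved in \cite{sun}, with real-valued samples. For a channel that is never busy, \cite{guo} shows that one bit per sample is enough, since the sample lies on one of two known thresholds. When each bit occupies the channel, the process can escape from these thresholds during a transmission. Liyanaarachchi, Cosandal and Ulukus \cite{source} recover it with a \emph{monotone function threshold}, which chases the process at a finite slope. The monitor reads the sample off the threshold at the crossing time, so no quantization error arises.

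This mechanism uses continuity of the paths. A process with jumps can pass over the threshold, and the monitor then decodes a wrong value. In probability theory, a first crossing without overshoot is called \emph{creeping}. Many L\'evy processes of infinite variation never creep across a constant level. Chaumont and Pellas \cite[Sec.~2.2]{cp} conjectured that such a process never creeps through any continuous nonincreasing curve either. If that were true, no chasing threshold could give an exact sample of these sources at its first crossing.

We show that a suitable monotone threshold works for every L\'evy source, and we characterize the thresholds that work. For the difficult sources, no finite slope is enough. The threshold must move on a set of times so small that the source has finite variation along it.

Our contributions are as follows. (i) For an initial value with a positive density, we give a necessary and sufficient condition for an exact first crossing. It covers all real L\'evy processes and all continuous thresholds of bounded variation. (ii) For sources of infinite variation that overshoot constant levels, we give the law of the exact crossing and a sharp test for the regularity of a monotone threshold. The conjecture of \cite{cp} fails for every such source. It holds for absolutely continuous thresholds, from almost every starting point. (iii) For centered finite-variance sources, we construct error-free threshold codes that approach the real-valued sample-and-hold optimum. Under a density assumption, we decide when finite slopes can do the same.

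\section{Related Work}
Creeping across constant levels was studied by Millar \cite{millar} and Rogers \cite{rogers}. Vigon \cite{vigon} characterized it by an integral test on the L\'evy measure. We take that classification as given.

The closest work is \cite{cp}. Under density assumptions, it computes the probability that a subordinator creeps through a nonincreasing curve (see also \cite{chi}). It does the same for a general process that creeps while at its own running maximum. It leaves the remaining crossings open, and our exact crossings in the hard case are of that remaining kind. The work in \cite{guillaume} separates contact from overshoot at a continuous barrier pathwise. For paths of finite variation, the identity behind our Theorem~\ref{thm:law} is in the spirit of the ballot theorems of Tak\'acs \cite{takacs}.

Cantor functions are used as drifts in \cite{abpr}, to give Brownian motion isolated zeros. Our staircase construction is a relative of that idea. For the Cauchy process, the sets in our criterion are the Beurling--Carleson sets of complex analysis \cite{carleson}. Measures that charge such sets and their generalizations are studied in \cite{bbc,ivrii}, and the covering step in Appendix~\ref{app:modulus} is a standard argument from that subject.

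\section{Monotone Function Thresholds}\label{sec:model}
Let $L$ be a real L\'evy process with $L_0=0$, whose paths are right-continuous with left limits (c\`adl\`ag). The source is $X_t=X_0+L_t$, with $X_0$ independent of $L$. We write $\p_x$ when $X_0=x$.

A \emph{threshold} is a continuous function $f$ of bounded variation on a compact time interval, which we shift to $[0,h]$. Monotone thresholds are the main case. A comparator armed at time $0$, with $X_0<f(0)$, fires at
\begin{align}
T_f=\inf\{t\in[0,h]:X_t>f(t)\}.
\end{align}
The crossing is \emph{exact} on the event
\begin{align}
E_f=\{X_0<f(0),\ T_f\le h,\ X_{T_f}=f(T_f)\}.
\end{align}
Crossings from above are treated by changing signs. We say that $f$ \emph{catches} $L$ if $\p_x(E_f)>0$ for a set of $x$ of positive Lebesgue measure. Equivalently, $\p(E_f)>0$ when $X_0$ has a positive density. If $L$ has no positive jumps, every crossing from below is exact.

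The process $L$ \emph{creeps upward} if it crosses some constant level $y>0$ exactly with positive probability. It then does so for every $y>0$ \cite{millar}. It \emph{creeps downward} if $-L$ creeps upward.

Let $\gamma$ be the drift of $L$ if $L$ has finite variation, so that $L_t-\gamma t$ is the sum of its jumps. Otherwise let $\gamma=0$. Let $\mu_f$ be the negative part of the Stieltjes measure of $f(t)-\gamma t$. This measure has no atoms. If $\gamma=0$ and $f$ is nonincreasing, then $\mu_f=-df$.

The \emph{gaps} of a compact set $K\subset[0,h]$ are the components of $(0,h)\setminus K$. Put
\begin{align}
\Phi(t)=\e[\min(1,|L_t|)].
\end{align}
We call $K$ \emph{thin} for $L$ if it has Lebesgue measure zero and
\begin{align}\label{eq:thin}
\sum_{J\text{ gap of }K}\Phi(|J|)<\infty .
\end{align}

It is convenient to treat all starting points at once. Let $z$ be a c\`adl\`ag path on $[0,h]$ with $z(0)=0$. Let $m$ be its running supremum and $m^c$ the continuous part of $m$. A level $y\in(0,m(h))$ is passed at time $t_y=\inf\{t:z(t)>y\}$, and $z(t_y)=m(t_y)$. Call $y$ exact if $z(t_y)=y$. The other levels fill the jump intervals $[m(t-),m(t))$. Hence $y\mapsto t_y$ maps Lebesgue measure on the exact levels to $dm^c$, and their total measure is
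\begin{align}\label{eq:c}
c(z)=m^c(h)=m(h)-\sum_{t\le h}\Delta m(t).
\end{align}
We apply this to
\begin{align}
Z_t=L_t+f(0)-f(t),
\end{align}
and write $M_t=\sup_{s\le t}Z_s$ and $Y_t=M_t-Z_t$. The starting point $x$ corresponds to the level $f(0)-x$. Thus, if $X_0$ has a density $\pi$, then for Borel $B\subset[0,h]$,
\begin{align}\label{eq:reduce}
\p(E_f,\,T_f\in B)=\e\left[\int_B\pi(f(t)-L_t)\,dM^c_t\right].
\end{align}
The measure $dM^c$ is carried by $\{t:Y_t=0\}$, and $f$ catches $L$ if and only if $\e[M^c_h]>0$.

\section{Main Results}
We begin with a deterministic fact: moving a threshold toward a path creates at most as much exact level as the distance moved. Write $z^{a,b}$ for the path $z(a+\cdot)-z(a)$ on $[0,b-a]$. The proof is in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
If $k$ is continuous and nondecreasing with $k(0)=0$, then
\begin{align}\label{eq:mono}
c(z)\le c(z+k)\le c(z)+k(h).
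\end{align}
Moreover, for $0\le a<b\le h$,
\begin{align}\label{eq:restart}
0\le c(z^{a,b})-\big(m^c(b)-m^c(a)\big)\le m(a)-z(a).
\end{align}
\end{lemma}

Our main theorem decides which thresholds catch which sources.

\begin{theorem}\label{thm:main}
Let $L$ have positive jumps, and let $f$ be a threshold.
\begin{enumerate}
\item[(a)] If $L$ has finite variation, then $f$ catches $L$ if and only if $\mu_f\ne0$.
\item[(b)] If $L$ has infinite variation and creeps upward, then $f$ catches $L$.
\item[(c)] If $L$ has infinite variation and does not creep upward, then $f$ catches $L$ if and only if $\mu_f(K)>0$ for some set $K$ that is thin for $L$.
\end{enumerate}
In cases (b) and (c), suppose also that $L_t$ has a density for every $t>0$. Then, for each fixed $x<f(0)$, we have $\p_x(E_f)>0$ if and only if $f$ catches $L$.
\end{theorem}

In cases (a) and (c), the exact crossing has an explicit law.

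\begin{theorem}\label{thm:law}
Suppose that $L$ has finite variation or does not creep upward. Then, for every threshold $f$, almost surely
\begin{align}\label{eq:identity}
dM^c_t=\one\{Y_t=0\}\,\mu_f(dt).
\end{align}
Consequently, if $X_0$ has a density $\pi$,
\begin{align}\label{eq:law}
\p(E_f,\,T_f\in B)=\int_B\e\big[\pi(f(t)-L_t)\one_{A_t}\big]\mu_f(dt),
\end{align}
where $A_t=\{L_t-L_s\ge f(t)-f(s)\text{ for all }s\le t\}$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:law} are proved in Appendix~\ref{app:main}. Coding needs a success probability close to one, and the next result provides it with no assumption on the source.

\begin{theorem}\label{thm:sweep}
For every $L$, every law of $X_0$ and all $h,\varepsilon>0$, there is a continuous nonincreasing $f$ on $[0,h]$ with $\p(E_f)\ge1-\varepsilon$. If $L$ has finite variation, $f$ can be taken linear.
\end{theorem}

\begin{corollary}\label{cor:cp}
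Let $L$ have infinite variation and not creep upward.
\begin{enumerate}
\item[(i)] There is a continuous nonincreasing $f:[0,\infty)\to(0,\infty)$ that $L$, started at $0$, crosses exactly with positive probability.
\item[(ii)] If a threshold $f$ is absolutely continuous, then $\p_x(E_f)=0$ for almost every $x$. This holds for every $x$ if $L_t$ has a density for all $t>0$.
\end{enumerate}
\end{corollary}

Both are proved in Appendix~\ref{app:sweep}. Part (i) disproves the conjecture of \cite{cp} for every process to which it refers. Part (ii) shows that some roughness is needed, and the next theorem says how much. Its proof is in Appendix~\ref{app:modulus}.

\begin{theorem}\label{thm:modulus}
Let $L$ have infinite variation and not creep upward. Let $\omega$ be continuous, concave and strictly increasing on $[0,h]$, with $\omega(0)=0$, and put $r(t)=t/\omega(t)$. Some monotone threshold with $|f(t)-f(s)|\le\omega(|t-s|)$ catches $L$ if and only if
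\begin{align}\label{eq:test}
r(0+)=0\quad\text{and}\quad\int_0^h\frac{\Phi(t)}{t}\,dr(t)<\infty.
\end{align}
\end{theorem}

\begin{remark}
For a Wiener source, \cite{source} notes that the line $\mu t$ may be replaced by curves such as $\mu t^2$ or $e^{\mu t}$. In case (c), none of these catches the source, however large $\mu$ is.
\end{remark}

\begin{remark}
These results concern the first crossing, which is what a comparator detects. A process may also touch a threshold after infinitely many crossings, as a symmetric stable process of index above one does with a line. We do not treat such contacts.
\end{remark}

\section{Optimal Source Codes}\label{sec:codes}
In this section, assume $\e[L_1]=0$, $\e[L_1^2]=\sigma^2\in(0,\infty)$ and $\e[X_0^2]<\infty$. We use the channel of \cite{source}, with exact clocks and no sampling rate constraint. The $n$th sample is taken at a stopping time $S_n$, and its codeword, of length $l_n\ge1$, is chosen at that time. It arrives at $S_n+l_n$, and $S_{n+1}\ge S_n+l_n$. The estimate $\hat X_t$ is the last delivered sample, or $0$ if there is none. The MSE is
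\begin{align}
\limsup_{T\to\infty}\frac1T\,\e\left[\int_0^T(X_t-\hat X_t)^2\,dt\right].
\end{align}
Let $\Delta^*$ be its infimum when every packet is allowed to carry the real number $X_{S_n}$.

An \emph{error-free threshold code} has no such packets. Before each sample, both ends know a countable family of thresholds, determined by the earlier samples and their times. The sampler may arm a threshold at any stopping time at which $X$ is not on it. It may take a sample only when the resulting first crossing, from below or above, is exact. Crossings with overshoot are discarded. The codeword and its timing must identify the threshold, so the monitor recovers $X_{S_n}$ exactly.

\begin{theorem}\label{thm:code}
Under the assumptions of this section,
\begin{align}\label{eq:opt}
\Delta^*=\sigma^2+\inf_{\tau}\frac{\e\left[\int_0^\tau L_t^2\,dt\right]}{\e[\tau]},
\end{align}
where $\tau\ge1$ ranges over the bounded stopping times of $L$. Moreover:
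\begin{enumerate}
\item[(i)] Error-free threshold codes with monotone thresholds and one-bit codewords achieve an MSE arbitrarily close to $\Delta^*$.
\item[(ii)] If $L$ has finite variation, or creeps in at least one direction, linear thresholds suffice in (i).
\item[(iii)] Otherwise, suppose that $X_0$ has a density or that $L_t$ has a density for all $t>0$. Then an error-free code with absolutely continuous thresholds almost surely never takes a sample, and its MSE is infinite.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:code}. The code waits for a nearly optimal $\tau$. It then runs short sweeps until one of them is exact.

\begin{remark}
With exact clocks, a sampler that stores a real number and converts it into a small delay can also approach $\Delta^*$. The content of Theorem~\ref{thm:code} is that threshold crossings can do so as well, and that (ii) and (iii) identify the sources for which finite slopes are enough.
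\end{remark}

\section{Examples}
A L\'evy process creeps in both directions only if it has a Gaussian part \cite{rogers,vigon}. Hence every symmetric pure-jump process of infinite variation falls under Theorem~\ref{thm:main}(c). The symmetric normal inverse Gaussian process is such a process, with finite variance and transition densities. Parts (i) and (iii) of Theorem~\ref{thm:code} both apply to it.

For the symmetric $\alpha$-stable process with $1<\alpha<2$, scaling gives $\Phi(t)\asymp t^{1/\alpha}$ as $t\downarrow0$. For the Cauchy process ($\alpha=1$), it gives $\Phi(t)\asymp t\log(1/t)$. From any starting point below $f(0)$, an exact crossing is thus possible if and only if $\mu_f$ charges a compact null set with
\begin{align}
\sum_J|J|^{1/\alpha}<\infty\quad\text{or}\quad\sum_J|J|\log\frac1{|J|}<\infty,
\end{align}
respectively. For all $1\le\alpha<2$, Fubini's theorem turns \eqref{eq:test} into
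\begin{align}\label{eq:stable}
\int_0^h\frac{t^{1/\alpha-1}}{\omega(t)}\,dt<\infty.
\end{align}
So a modulus equal to $t^{1/\alpha}\log^q(1/t)$ near zero, with $q\ge0$, is rough enough exactly when $q>1$. The descending middle-thirds Cantor staircase catches the process exactly when $\alpha<\log3/\log2$. Below this value the Cantor set is thin. At and above it, \eqref{eq:stable} fails for $\omega(t)=t^{\log2/\log3}$.

Finally, \cite[Sec.~4]{cp} conjectures that an Ornstein--Uhlenbeck process driven by a stable process of index above one never creeps across a level. It reduces this to creeping of the driver through a smooth curve. Corollary~\ref{cor:cp}(ii) confirms the conjecture when the driver has jumps of both signs.

\section{Conclusion}
Monotone function thresholds can remove quantization error for every real L\'evy source. For sources of infinite variation that overshoot constant levels, the threshold must move on a thin set of times, so the finite slopes used for the Wiener process must be replaced by singular staircases. We leave open the criterion at a fixed starting point when the transition laws are singular, and the characterization of contacts after the first crossing.

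\appendices

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
The jumps of the running supremum are
\begin{align*}
\Delta m(t)=\Big(\Delta z(t)-\sup_{s<t}\big(z(s)-z(t-)\big)\Big)^+.
\end{align*}
Adding $k$ leaves $\Delta z$ unchanged and does not increase the inner supremum. So no jump of $m$ decreases, while $m(h)$ grows by at most $k(h)$. By \eqref{eq:c}, this gives the upper bound in \eqref{eq:mono}.

Next, let $y$ be exact for $z$, and put $y'=y+k(t_y)$. The path $z+k$ is at most $y'$ before $t_y$ and equals $y'$ at $t_y$. It exceeds $y'$ at times arbitrarily soon afterwards. So $y'$ is exact for $z+k$. The map $y\mapsto y'$ does not shrink distances, so it does not reduce Lebesgue measure. This gives the lower bound.

Finally, $m^c(b)-m^c(a)$ is the measure of those exact levels of $z^{a,b}$ that lie above $m(a)-z(a)$. This gives \eqref{eq:restart}.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:law}}\label{app:main}
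Write $L_t=L'_t+\beta t+L''_t$. Here $L''$ is the compound Poisson process of jumps of absolute size above one, and $L'$ is an independent centered L\'evy process with bounded jumps. Below, $C$ denotes constants that depend only on $L$, and $\osc_I$ denotes oscillation over the closure of $I$.

We have $0\le|x|-\min(1,|x|)\le x^2$, $\e[(L'_t)^2]\le Ct$ and $\p(L''_t\ne0)\le Ct$. Since $L'$ is centered, it follows that
\begin{align}
\big|\Phi(t)-\e|L'_t|\big|&\le Ct,\label{eq:phi}\\
\big|2\e[\min(1,L_t^+)]-\e|L'_t|\big|&\le Ct.\label{eq:plus}
\end{align}
Symmetrization and L\'evy's maximal inequality give
\begin{align}\label{eq:max}
\e\Big[\sup_{s\le t}|L'_s|\Big]\le4\,\e|L'_t|.
\end{align}
If $\e|L'_t|=O(t)$ as $t\downarrow0$, then $L$ has finite variation, because the expected variation of $L'$ over dyadic partitions is bounded.

The first lemma says that $L$ behaves like a pure-jump process of finite variation along a thin set.

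\begin{lemma}\label{lem:along}
Let $K$ be thin and $Q=\sum_J\osc_JL$. Then $Q<\infty$ almost surely, and
\begin{align}\label{eq:Q}
\e[\min(1,Q)]\le8\sum_J\Phi(|J|)+Ch.
\end{align}
Let $\rho$ place the mass $\osc_JL$ at the right endpoint of each gap $J$. Then almost surely
\begin{align}\label{eq:rho}
|L_t-L_s|\le\rho((s,t])\quad\text{for all }t\in K,\ s<t.
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:phi} and \eqref{eq:max}, $\e[\osc_JL']\le8\Phi(|J|)+C|J|$. The drift adds at most $|\beta|h$ to $Q$. The process $L''$ adds a finite amount, which is zero with probability at least $1-Ch$. This proves the first two claims.

As $K$ is null, for each fixed $t$ we have in mean square
\begin{align*}
L'_t=\sum_{J=(a,b)}\big(L'_{t\wedge b}-L'_{t\wedge a}\big).
\end{align*}
The series converges uniformly almost surely, so both sides are c\`adl\`ag and agree for all $t$. The same identity holds for $\beta t$. It holds for $L''$, which almost surely has no jump in $K$. If $t\in K$, every gap that meets $(s,t)$ has its right endpoint in $(s,t]$. This gives \eqref{eq:rho}.
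\end{proof}

The second lemma is the key step in the converse. It produces thin sets from an arbitrary threshold. Put $p(t)=\p(Y_t=0)$.

\begin{lemma}\label{lem:records}
If $L$ has infinite variation, then $K_n=\{t\in[0,h]:p(t)\ge1/n\}$ is thin for every $n\ge1$.
\end{lemma}

\begin{proof}
The process $Y$ is almost surely continuous at each fixed time. By Fatou's lemma, $p$ is upper semicontinuous. So $K_n$ is compact, and it contains $0$.

Consider any family of disjoint intervals $(a,b]\subset(0,h]$ with left endpoints in $K_n$. On $\{Y_a=0\}$ we have
\begin{align*}
(L_b-L_a)^+\le M_b-M_a+|f(b)-f(a)|.
\end{align*}
This event is independent of $L_b-L_a$. Hence
\begin{align}
\tfrac1n\e[\min(1,L_{b-a}^+)]\le{}&\e[\min(1,M_b-M_a)]\nonumber\\
&+|f(b)-f(a)|.\label{eq:gap}
\end{align}
Let $N$ count the jumps of $L''$ in $[0,h]$, and let $O=\osc_{[0,h]}(Z-L'')$. At most $N$ of the intervals contain such a jump. On each of the $N+1$ stretches between these jumps, $M$ grows by at most $O$. Therefore
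\begin{align*}
\sum\min(1,M_b-M_a)\le N+(N+1)O.
\end{align*}
The right side is integrable, since $N$ and $O$ are independent and integrable. Summing \eqref{eq:gap} and using \eqref{eq:phi}--\eqref{eq:plus}, we get
\begin{align}\label{eq:pack}
\sum\Phi(b-a)\le D<\infty,
\end{align}
where $D$ does not depend on the family. Applied to the gaps of $K_n$, this gives \eqref{eq:thin}.

It remains to show that $K_n$ is null. Given $t>0$, cover $K_n$ greedily from the left by disjoint intervals $[a,a+t)$ with $a\in K_n$. At least $|K_n|/t$ intervals are needed, and all but the last lie in $[0,h]$. By \eqref{eq:pack}, $(|K_n|/t-1)\Phi(t)\le D$. If $|K_n|>0$, then $\Phi(t)=O(t)$, and $L$ would have finite variation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
Write $\mu=\mu_f$ and $Z=L^\circ+g_+-g_-$. Here $L^\circ_t=L_t-\gamma t$, and $g_\pm$ are continuous and nondecreasing, with $dg_+=\mu$ and $dg_-\perp\mu$.

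Almost surely, $c((L^\circ)^{a,b})=0$ for all rational $a<b$. With infinite variation, this follows from the absence of creeping and Fubini's theorem. With finite variation, the increments of the running supremum are dominated by the purely atomic variation measure of $L^\circ$. Lemma~\ref{lem:path} now gives
\begin{align*}
M^c_b-M^c_a\le c(Z^{a,b})\le c\big((L^\circ+g_+)^{a,b}\big)\le\mu((a,b]).
\end{align*}
Thus $dM^c\le\mu$. Since $\mu$ has no atoms, $dM^c$ is the absolutely continuous part of $dM$ with respect to $\mu$. Its density vanishes off $\{Y=0\}$, and we must show that it equals one on this set.

We use Lebesgue's differentiation theorem in one-sided form. For a finite measure $\xi$, the ratio $\xi((s,t])/\mu((s,t])$ tends, as $s\uparrow t$, to the density of the absolutely continuous part of $\xi$, for $\mu$-almost every $t$. This is the usual theorem after the change of variable $t\mapsto\mu([0,t])$.

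If $L$ has infinite variation, let $K$ be any thin set, and take $\rho$ from Lemma~\ref{lem:along}. If $L$ has finite variation, let $K=[0,h]$ and let $\rho$ be the variation measure of $L^\circ$. In both cases \eqref{eq:rho} holds for $L^\circ$, and $\rho$ and $dg_-$ are singular with respect to $\mu$. So almost surely, for $\mu$-almost every $t\in K$,
\begin{align}\label{eq:deriv}
\lim_{s\uparrow t}\frac{Z_t-Z_s}{\mu((s,t])}=1.
\end{align}

By Fubini's theorem, $\mu\{t:Y_t=0,\ p(t)=0\}=0$ almost surely. With Lemma~\ref{lem:records}, this shows that \eqref{eq:deriv} holds at $\mu$-almost every point of $\{Y=0\}$, in both cases. All but countably many points $t$ of this set are limits from the left of other points $s$ of the set. For such pairs, $M_t-M_s=Z_t-Z_s$. So the density of $dM^c$ is one at $\mu$-almost every point of $\{Y=0\}$. This proves \eqref{eq:identity}. Since $A_t=\{Y_t=0\}$, \eqref{eq:law} follows from \eqref{eq:reduce}.

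\subsection{Proof of Theorem~\ref{thm:main}}
We first show that positive jumps imply
\begin{align}\label{eq:near}
\p(Y_u\le\eta)>0\quad\text{for all }u\in[0,h],\ \eta>0.
\end{align}
This is clear for $u=0$. For $u>0$, let $P$ be the sum of the jumps of $L$ above a positive size, chosen so that such jumps occur. The process $Z-P$ is independent of $P$ and almost surely continuous at $u$. For small $\delta$ and large $R$, with positive probability its oscillation is at most $\eta$ on $[u-\delta,u]$ and at most $R$ on $[0,u]$. Independently, $P_u-P_{u-\delta}>R$ with positive probability. On both events, $Y_u\le\eta$.

\emph{Cases (a) and (c).} By Theorem~\ref{thm:law}, $f$ catches $L$ if and only if $\int p\,d\mu>0$. Necessity is immediate in (a). In (c), we get $\mu(K_n)>0$ for some $n$, and $K_n$ is thin by Lemma~\ref{lem:records}.

For sufficiency, take $K=[0,h]$ in (a), and a thin set with $\mu(K)>0$ in (c). By Fubini's theorem, for $\mu$-almost every $t\in K$, \eqref{eq:deriv} holds almost surely. Fix such a $t$. For $u<t$ close to $t$, and $\eta=\mu((u,t])/2>0$, the event
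\begin{align*}
\{Z_t\ge Z_s\text{ for all }s\in[u,t],\ Z_t-Z_u\ge\eta\}
\end{align*}
has positive probability. It is independent of $\{Y_u\le\eta\}$, and the two together imply $Y_t=0$. By \eqref{eq:near}, $p(t)>0$. Hence $\int p\,d\mu>0$.

\emph{Case (b).} We use three standard facts \cite[Chs.~III and VI]{bertoin}. Upward creeping means that the ladder height subordinator $H$ has a drift $d_H>0$. With infinite variation, the ladder time subordinator $\Lambda$ has no drift, so $\Lambda_u/u\to0$ almost surely as $u\downarrow0$. Before its lifetime, the range of $H$ over $[0,u]$ has measure $d_Hu$. This range consists of values of the running supremum of $L$ up to time $\Lambda_u$. So $c(L^{0,t})\ge d_Hu$ whenever $\Lambda_u\le t$, and
\begin{align}\label{eq:fast}
c(L^{0,t})/t\to\infty\quad\text{almost surely as }t\downarrow0.
\end{align}
Let $V$ be the total variation of $f$. For each $n$, there is an interval $[a,b]$ of length $h/n$ on which the variation of $f$ is at most $V/n$. Lemma~\ref{lem:path} gives
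\begin{align*}
M^c_h\ge c(Z^{a,b})-Y_a\ge c(L^{a,b})-V/n-Y_a.
\end{align*}
The two random terms on the right are independent. By \eqref{eq:fast} and \eqref{eq:near}, the right side is positive with positive probability when $n$ is large.

\emph{A fixed starting point.} Let $L$ have infinite variation and transition densities. If $\p_x(E_f)>0$, then $\p_x(E_f,T_f>s)>0$ for some $s>0$. Since $X_s$ has a density, the restriction of $f$ to $[s,h]$ catches $L$. By (b) or (c), so does $f$.

Conversely, let $f$ catch $L$. By (b) or (c), so does its restriction to $[s,h]$ for some $s>0$. Hence there are $\delta>0$ and a bounded set $B\subset(-\infty,f(s)-4\delta)$ of positive measure, such that starting from any point of $B$ at time $s$ gives an exact crossing with positive probability. Choose $\eta\in(0,s)$ so small that $\osc_{[s-\eta,s]}f<\delta$ and $\p(\sup_{t\le\eta}|L_t|<\delta)>0$. The function
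\begin{align*}
y\mapsto\p\Big(y+L_\eta\in B,\ \sup_{t\le\eta}|L_t|<\delta\Big)
\end{align*}
is a convolution of a bounded function with an integrable one. So it is continuous, and its integral is positive. It is therefore positive on an open interval $I\subset(-\infty,f(s)-3\delta)$. The paths it counts, started in $I$ at time $s-\eta$, stay below $f$ up to time $s$.

A real L\'evy process of infinite variation stays within any given distance of zero, over any finite time, with positive probability \cite{simon}. By adding drifts and using independent increments, the same holds around any continuous piecewise linear path from its starting point. So, from $x$, the source reaches $I$ at time $s-\eta$ without crossing $f$, with positive probability. The Markov property gives $\p_x(E_f)>0$.

\section{Proof of Theorem~\ref{thm:sweep} and Corollary~\ref{cor:cp}}\label{app:sweep}
Take lengths $\ell_0=h$ and $0<\ell_{n+1}\le\ell_n/2$. Starting from $[0,h]$, replace each interval of length $\ell_n$ by its two end intervals of length $\ell_{n+1}$. Let $K$ be the limit set. Let $G$ be the distribution function of the measure that gives mass $2^{-n}$ to each interval of generation $n$. Then $G$ is continuous, rises from $0$ to $1$, and is constant on the gaps of $K$. Also,
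\begin{align}\label{eq:cantor}
\sum_J\Phi(|J|)\le\sum_{n\ge0}2^n\sup_{t\le\ell_n}\Phi(t).
\end{align}
Since $\Phi(0+)=0$, the set $K$ is thin if $\ell_n$ decreases fast enough.

Consider $f=\theta+w(1-G)$ with $w>0$, so that $Z=L+wG$. Almost surely, $L$ has no jump in the null set $K$. On each gap $J$, the supremum $M$ grows by at most $\osc_JL$. So the jumps of $M$ add up to at most $Q$, whatever $w$ is. Let $\theta$ be independent of $X$ and uniform on an interval of length $A$. Given $X$, the level $f(0)-X_0$ is then uniform on an interval of length $A$. Hence
\begin{align}\label{eq:over}
\p(X_0<f(0),\,T_f\le h,\,E_f^c)\le\e[\min(1,Q/A)].
\end{align}

For Theorem~\ref{thm:sweep}, take $\theta$ uniform on $[-2A,-A]$ and $w=3A$. If $\sup_{t\le h}|X_t|<A$, the source starts below $f$ and ends above it. By \eqref{eq:over} and Lemma~\ref{lem:along}, $\p(E_f)\to1$ as $A\to\infty$. Some fixed value of $\theta$ does at least as well as the average. If $L$ has finite variation, use $G(t)=t/h$ and let $Q$ be the total variation of $L$ on $[0,h]$. This again bounds the sum of the jumps of $M$.

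For Corollary~\ref{cor:cp}(i), note that $\p(L_1>0)>0$, since $-L$ is not a subordinator. Choose $A,w>0$ with
\begin{align*}
q=\p\Big(\sup_{t\le1}L_t<w,\ L_1>3A\Big)>0.
\end{align*}
Let $\theta$ be uniform on $[A,2A]$. Put $f(t)=\theta+w(1-G(t-1))$, where $G$ is extended by constants. By \eqref{eq:over}, applied from time $1$, the probability of an exact first crossing is at least
\begin{align*}
q-\p(L_h\le-A)-\e[\min(1,Q/A)].
\end{align*}
By \eqref{eq:Q} and \eqref{eq:cantor}, this is positive if $h$ and the $\ell_n$ are small enough. Again we fix a good value of $\theta$.

For (ii), note that $L$ has positive jumps, since otherwise it would creep upward. An absolutely continuous $\mu_f$ charges no null set, so Theorem~\ref{thm:main} gives both claims.

\section{Proof of Theorem~\ref{thm:modulus}}\label{app:modulus}
Let $v(t)=\e|L'_t|/t$. This function is continuous. It is nonincreasing because $L'_t/t$ is a reverse martingale, and $v(0+)=\infty$ because $L$ has infinite variation. Put $\lambda=-dv$ on $(0,h]$. Spitzer's formula \cite{spitzer}, passed to continuous time, states that
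\begin{align*}
\e\Big[\sup_{s\le\ell}L'_s\Big]=\int_0^\ell\frac{\e[(L'_s)^+]}{s}\,ds=\frac12\int_0^\ell v(s)\,ds.
\end{align*}
With \eqref{eq:max}, it gives $\ell v(\ell)\le\int_0^\ell v\le8\ell v(\ell)$. Moreover,
\begin{align*}
\int\min(\ell,t)\,\lambda(dt)=\int_0^\ell v(s)\,ds-\ell v(h).
\end{align*}
In particular, $\int t\,\lambda(dt)<\infty$.

Let $K$ be a compact null set. We may assume $0\in K$, since adding this point does not change the gaps. By \eqref{eq:phi} and the relations above, $K$ is thin if and only if $\int R_K\,d\lambda<\infty$, where
\begin{align*}
R_K(t)=\sum_J\min(|J|,t)=\big|(K+[0,t])\cap[0,h]\big|.
\end{align*}
The function $r$ is nondecreasing by concavity, and $\lambda$ has infinite mass. By Fubini's theorem and \eqref{eq:phi}, condition \eqref{eq:test} is equivalent to $\int r\,d\lambda<\infty$.

\emph{Necessity.} Let a monotone $f$ with modulus $\omega$ catch $L$. By Theorem~\ref{thm:main}(c), $\mu_f(K)>0$ for some thin $K$. Cover $K$ greedily by $n$ intervals of length $t$, as in Lemma~\ref{lem:records}. Then $\mu_f(K)\le n\omega(t)$ and $(n-1)t\le R_K(t)$. Hence $\mu_f(K)r(t)\le R_K(t)+t$, and $\int r\,d\lambda<\infty$.

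\emph{Sufficiency.} Build $K$ and $G$ as in Appendix~\ref{app:sweep}, with $\omega(\ell_n)=2^{-n}\omega(h)$. Concavity gives $\ell_{n+1}\le\ell_n/2$. The set $K$ is null, since $2^n\ell_n=\omega(h)r(\ell_n)\to0$. For $\ell_{n+1}\le t\le\ell_n$,
\begin{align*}
R_K(t)\le2^{n+1}(\ell_{n+1}+t)\le4\omega(h)r(t).
\end{align*}
So $K$ is thin. An interval of length $t$ meets at most three intervals of generation $n$. Hence $G$ rises on it by at most $3\cdot2^{-n}\le6\omega(t)/\omega(h)$. The threshold $f=-\omega(h)G/6$ has modulus $\omega$, and it catches $L$ by Theorem~\ref{thm:main}(c).

\section{Proof of Theorem~\ref{thm:code}}\label{app:code}
Let $\kappa$ denote the infimum in \eqref{eq:opt}. Let $U_t$ be the value of the last sample taken by time $t$, or $0$ if there is none.

\emph{Lower bound.} The estimate $\hat X_{t+1}$ is determined at time $t$. It equals $U_t$ unless $S_n\le t<S_n+l_n-1$ for some $n$. That event is determined at time $S_n$. On it, $\hat X_{t+1}$ is also determined at time $S_n$, and $X_t-X_{S_n}$ is conditionally centered. Hence
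\begin{align}\label{eq:delay}
\e[(X_{t+1}-\hat X_{t+1})^2]\ge\sigma^2+\e[(X_t-U_t)^2],
\end{align}
with equality if all $l_n=1$.

Fix $T$. On $\{S_n\le T\}$, put $\tau_n=\min(S_{n+1},T+1)-S_n$. Given the past at $S_n$, this is a bounded stopping time of the restarted process, and $\tau_n\ge1$. The expected integral of $(X_t-U_t)^2$ over this cycle is therefore at least $\kappa$ times its expected length. Before $S_1$, use $X_t^2\ge\kappa-\kappa\one\{X_t^2<\kappa\}$. Summing gives
\begin{align*}
\int_0^{T+1}\!\e[(X_t-U_t)^2]\,dt\ge\kappa T-\kappa\!\int_0^T\!\p(X_t^2<\kappa)\,dt.
\end{align*}
The last integral is $o(T)$ by the central limit theorem. Thus $\Delta^*\ge\sigma^2+\kappa$.

\emph{Proof of (i) and \eqref{eq:opt}.} Fix a bounded stopping time $\tau\ge1$ and $h>0$. Measure time and position from the last sample, so that the source is a copy of $L$. Let $I_k=[kh,(k+1)h]$. By Theorem~\ref{thm:sweep}, applied to the law of $L_{kh}$, there is a nonincreasing threshold $f_k$ on $I_k$ whose failure event $F_k$ has arbitrarily small probability. Choose it so that
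\begin{align}\label{eq:fail}
\e\Big[\one_{F_k}\int_{I_{k+1}}(1+L_t^2)\,dt\Big]\le h2^{-k}.
\end{align}
The sampler arms $f_k$ at time $kh$ whenever $kh\ge\tau$ and the source is below it. At the first exact crossing $\tau'$ it sends one bit. The channel is free, because $\tau'\ge1$. An exact crossing lies in the interior of its window, so its time identifies the threshold.

If $t\in I_{k+1}$ and $\tau+2h\le t<\tau'$, then $kh\ge\tau$ and $F_k$ occurred. By \eqref{eq:fail},
\begin{align*}
\e\int_\tau^{\tau'}(1+L_t^2)\,dt\le\e\int_\tau^{\tau+2h}(1+L_t^2)\,dt+2h.
\end{align*}
The right side tends to zero with $h$.

For the first sample, use the same construction with $\tau=0$ and $X$ in place of $L$. This cycle has finite expected length and cost. The later cycles are i.i.d. By equality in \eqref{eq:delay} and the renewal reward theorem, the MSE is
\begin{align*}
\sigma^2+\frac{\e\big[\int_0^{\tau'}L_t^2\,dt\big]}{\e[\tau']}.
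\end{align*}
Let $h\to0$ and then optimize $\tau$. An error-free code is in particular a real-valued sampling policy, so this proves both \eqref{eq:opt} and (i).

\emph{Proof of (ii).} With finite variation, Theorem~\ref{thm:sweep} provides linear $f_k$. Otherwise, we may assume by symmetry that $L$ has infinite variation and creeps upward. It is enough to make the failure probability of a window arbitrarily small, using finitely many constant thresholds on consecutive subintervals.

Split the window into $n$ parts of length $\eta=h/n$. On each part, use a constant threshold drawn independently and uniformly from $[-A,A+1]$. Suppose that the source is in $[-A,A]$ at the start of a part. Given the past, the probability of an exact crossing in that part is then at least
\begin{align*}
q_n=\frac{\e\big[c(L^{0,\eta})\one\{\sup_{t\le\eta}L_t\le1\}\big]}{2A+1}.
\end{align*}
By \eqref{eq:fast} and Fatou's lemma, $nq_n\to\infty$. The failure probability is at most $(1-q_n)^n$ plus the probability that the source is outside $[-A,A]$ at some time in the window. Choose $A$ large, then $n$ large, and fix a good realization of the thresholds.

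\emph{Proof of (iii).} The thresholds available for the first sample form a fixed countable family. Suppose that one of them is armed and then crossed exactly. By right-continuity, the source stays strictly on one side for a while after arming. So the crossing is also an exact first crossing from some rational time $s>0$. The variable $X_s$ has a density. By Corollary~\ref{cor:cp}(ii), applied to $L$ and to $-L$, each of these countably many events has probability zero. Hence no sample is taken. Since $\e[X_t^2]\to\infty$, the MSE is infinite.

\end{document}
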